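# All or Nothing: When Noisy Sketched Embeddings Determine a Random Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments show that a node embedding can often be inverted to a graph whose edges differ greatly from those of the input. We determine when this is unavoidable for a broad family of randomized spectral embeddings. The input is a random graph with independent edges, equal expected degrees $d=n^\alpha$ ($0<\alpha<1$), and edge probabilities $O(d/n)$. The embedding applies a fixed spectral filter, projects onto $k$ secret Gaussian directions, and adds Gaussian noise of fixed variance. We prove a sharp transition at $k^*=d\log(n/d)/\Phi$, where $\Phi$ is an explicit integral of the filter. Below $k^*$, no algorithm recovers a constant fraction of the edges. Above $k^*$, the embedding determines all but a vanishing fraction of them.

On Erdős–Rényi graphs with $1/\alpha$ not an integer, the result covers noisy random projections of NetMF, the matrix form of DeepWalk, for every fixed window size. As the filter concentrates on the leading eigenvectors, $k^*$ approaches the Shannon limit of the noise. The results are information-theoretic and do not cover the deterministic rank-$k$ eigendecomposition.

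## 1 Introduction

A node embedding replaces a graph by one short vector per node. To find out what these vectors retain, Chanpuriya, Musco, Sotiropoulos and Tsourakakis [4] turned embeddings back into graphs. Working with the NetMF variant [17] of DeepWalk [15], they found reconstructions with nearly the right embedding but largely the wrong edges. More edges were recovered at higher dimensions. They asked for a mathematical account of their findings and for an extension beyond NetMF.

**Problem definition.** We study the following question.

> At what dimension does an embedding determine the edges of its graph, and how many edges does it reveal before that point?

We use versions of the two problems of [4] that are suited to randomized embeddings. Let $A$ be the adjacency matrix of a random graph, and let $Y\in\mathbb R^{n\times k}$ be its embedding.

**Problem 1 (Inversion).** *From $Y$, produce a graph $\tilde A$ such that $(\tilde A,Y)$ and $(A,Y)$ have the same distribution.*

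**Problem 2 (Recovery).** *How many edges does $\tilde A$ share with $A$? Can any other procedure find more?*

Problem 1 is solved, though not efficiently, by sampling from the posterior distribution of $A$ given $Y$. Our subject is Problem 2.

**Our contributions.** We consider graphs with independent edges, equal expected degrees $d=n^\alpha$, and edge probabilities $O(d/n)$. Balanced stochastic block models are examples. We consider embeddings that are close in relative entropy to $k$ independent Gaussian columns with covariance $g(A/\sqrt d)$. Here $g$ is a fixed, nonconstant, almost everywhere continuous function, bounded above and away from zero.

- **The exact threshold.** With $\mu$ the semicircle law, the critical dimension is
$$k^*=\frac{d\log(n/d)}{\log\int g\,d\mu-\int\log g\,d\mu}.$$
We also determine the mutual information between graph and embedding to first order (Theorem 1).

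- **All or nothing.** At $k=0.99k^*$, the embedding holds 99% of the entropy of the graph, yet only a vanishing fraction of the edges can be found. At $k=1.01k^*$, almost all of them can. The relative Frobenius error $\|A-\tilde A\|_F/\|A\|_F$ measured in [4] jumps from $\sqrt2$ to $0$.

- **NetMF.** We compute $g$ for noisy Gaussian projections of NetMF, including its entrywise logarithm and truncation (Theorem 2). This needs two conditions, which hold for every fixed window on Erdős–Rényi graphs with $1/\alpha\notin\mathbb Z$. For window size one, we also cover randomized subspace iteration.

- **Near-optimal codes.** With a filter concentrated on the leading eigenvectors, these embeddings determine the graph at a dimension arbitrarily close to the least possible for any encoding with the same power and noise.

## 2 Related work

**Graph recovery from embeddings.** The inversion theorem of [4] needs dimension $n$, a window size tending to infinity, and a nonsingular adjacency matrix. De Castro, Espinasse and Rochet [5] study identifiability from the full set of eigenspaces. Wu et al. [25] prove guarantees for similarity-based attacks on linear graph neural networks with Gaussian features, for degrees $O(\log n)$ and a large polylogarithmic dimension. Nguyen-Cong, Hy and Dinh [14] prove local recovery under a separation condition and give a heuristic argument for a global threshold in the dimension. These works do not locate a sharp threshold.

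Our model also describes network inference from stationary graph signals [21], including Gaussian graphical models. Worst-case sample bounds of the right order are known for the latter [11, 24].

**All-or-nothing transitions.** Such transitions are known in sparse regression [20], graph matching [26], and planted subgraph problems [7, 13]. Many of the proofs use a conditional second moment. We instead add one observation at a time and show that it is conditionally almost Gaussian, as Reeves and Pfister [19] did for compressed sensing. Our proof of this step uses the Stein kernel inequality of Ledoux, Nourdin and Peccati [10]. We also borrow the idea of revealing a little side information [12], the continuity of entropy under transport [16], and the random-order argument behind Han's and Shearer's inequalities. The denominator of $k^*$ is a relative entropy of the type found in the Killip–Simon sum rule [8].

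**NetMF and its sketches.** Let $D$ be the degree matrix and $v_G=\operatorname{tr}D$. For window size $T$, NetMF factorizes
$$M_T=\log\max\Big(1,\ \frac{v_G}{T}\sum_{r=1}^T(D^{-1}A)^rD^{-1}\Big),$$
where both operations act entrywise. It outputs $V|W|^{1/2}$, with $V$ and $W$ holding the leading eigenvectors and eigenvalues. For large matrices, the eigendecomposition is often replaced by a randomized method. One can apply a spectral filter to a random matrix [18], or run a few steps of subspace iteration [6]. We analyze both, with noise added to the output.

## 3 Main results

### 3.1 Setup

Fix $\alpha\in(0,1)$ and $w\ge1$, and let $d=n^\alpha$. Let $P$ be a known symmetric matrix with zero diagonal, entries in $[0,wd/n]$, and all row sums equal to $d$. Each pair $ij$ is an edge independently with probability $P_{ij}$. We identify a graph with its edge set and with its adjacency matrix. Put
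$$m=nd/2,\qquad L=\log(n/d).$$
Then $\mathbb E|A|=m$, and the entropy of the graph is $H(A)=mL+O(m)$. Logarithms are natural, $h$ denotes differential entropy, and $\|\cdot\|$ is the spectral or Euclidean norm.

Let $d\mu=(2\pi)^{-1}\sqrt{4-x^2}\,dx$ on $[-2,2]$. A *profile* is a function $g$ on this interval that lies between two positive constants, is continuous almost everywhere, and is not almost everywhere constant. Extend it to $\mathbb R$ by its endpoint values, and set
$$\Sigma=g(A/\sqrt d),\qquad \bar g=\int g\,d\mu,\qquad \Phi=\log\bar g-\int\log g\,d\mu>0.$$
Here $g$ acts on eigenvalues.

**Definition.** An embedding $Y\in\mathbb R^{n\times k}$ *has profile $g$* if
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid A)\,\big\|\,N(0,\Sigma)^{\otimes k}\big)=o(nk).\tag{1}$$

Throughout, $\Gamma$ and $\Gamma'$ are independent standard Gaussian $n\times k$ matrices that are not released, and $\sigma>0$ is fixed. The basic example is $f(A/\sqrt d)\Gamma+\sigma\Gamma'$, for which $g=\sigma^2+f^2$.

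### 3.2 The Threshold

**Theorem 1 (All-or-Nothing Inversion).** *In the setting above, let $Y$ have profile $g$, let $k^*=dL/\Phi$, and suppose that $k/k^*\to\gamma\in(0,\infty)$. Let $\tilde A$ be a posterior sample given $Y$.*

1. *$I(A;Y)/H(A)\to\min(\gamma,1)$.*
2. *If $\gamma<1$, every list $\Lambda$ of pairs computed from $Y$ with $\mathbb E|\Lambda|\le n^{o(1)}m$ satisfies $\mathbb E|\Lambda\cap A|=o(m)$. This remains true if $\Lambda$ also uses side information $\mathcal V$ with $I(A;\mathcal V\mid Y)=o(mL)$. In particular, $\mathbb E|\tilde A\cap A|=o(m)$.*
3. *If $\gamma>1$, then $\mathbb E|\tilde A\,\triangle\,A|=o(m)$.*

### 3.3 Application to NetMF

Fix $T$ and let $R=\min(T,\lfloor1/\alpha\rfloor)$. Assume that, for some constant $c_0>0$,
$$R\alpha<1\qquad\text{and}\qquad\sum_{r=R+1}^T\frac{n(P^r)_{ij}}{d^r}\le T-c_0\quad\text{for all }i\ne j.\tag{2}$$
The second condition always holds for Erdős–Rényi graphs, where the sum tends to $T-R$. It also holds for every $P$ when $w(T-R)<T$. Both conditions hold when $T=1$.

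Let $\hat M=M_T/\big(d^{R/2}\log(n/d^R)\big)$, with $\hat M=0$ if some node is isolated. Define the Chebyshev polynomials by $U_{-1}=0$, $U_0=1$ and $U_{r+1}=xU_r-U_{r-1}$. For $r\ge0$ they are orthonormal under $\mu$.

**Theorem 2 (Profiles of NetMF).** *Assume (2) and $k=\Theta(d\log n)$.*

1. *Let $f$ be continuous almost everywhere, with $|f(x)|=O(1+|x|)$, and suppose $|f\circ U_R|$ is not $\mu$-almost everywhere constant. Then $f(\hat M)\Gamma+\sigma\Gamma'$ has profile $\sigma^2+f(U_R(x))^2$.*
2. *Fix $\ell\ge1$, and let $Q$ be a uniformly random orthonormal basis of the column space of $M_1^\ell\Gamma$. Then $\sqrt n\,Q+\sigma\Gamma'$ has profile $\sigma^2+x^{2\ell}/\int x^{2\ell}d\mu$.*

The proof is in Appendix A.3. For $f(x)=|x|^{1/2}\mathbf 1\{|x|\ge\theta\}$, the matrix $f(\hat M)\Gamma$ is a multiple of $V|W|^{1/2}(V^\top\Gamma)$. This is the NetMF embedding with eigenvalue cutoff $\theta$, followed by a Gaussian projection to $k$ dimensions.

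To sample evenly from the leading eigenspace, take $f=\kappa^{-1/2}\mathbf 1\{|x|\ge\theta\}$ with $\kappa=\mu(|U_R|\ge\theta)\in(0,1)$. Then
$$\Phi=\log(1+\sigma^{-2})-\kappa\log\Big(1+\frac1{\kappa\sigma^2}\Big),$$
which tends to $\log(1+\sigma^{-2})$ as $\kappa\to0$. Part 2 gives the same limit as $\ell\to\infty$. These limits are taken after $n\to\infty$.

No encoding does better. A matrix with mean squared entry $1+o(1)$ carries at most $(1+o(1))\frac{nk}2\log(1+\sigma^{-2})$ nats through this noise. Recovering all but $o(m)$ edges takes $(1-o(1))mL$ nats.

## 4 Analysis

A *fresh column* is a vector $z\sim N(0,\Sigma)$ drawn independently of everything else given $A$.

The main argument is as follows. Suppose a fraction $\rho$ of the edges can be recovered, and no more. Then a fresh column is nearly Gaussian given $Y$ (Section 4.2), with a covariance that depends only on the recovered edges (Section 4.3). These edges account for at most a fraction $\rho$ of the $n\Phi/2$ nats in a column (Section 4.4). Learning them takes $\rho mL$ nats. Hence either $\rho$ vanishes or $kn\Phi/2\ge mL$, to first order.

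### 4.1 Preliminaries

An event is *negligible* if its probability is $O(n^{-C})$ for every $C$. We discard such events when the quantities involved are polynomially bounded.

**Lemma 3 (Counting).** *(a) Every random set $E\subseteq A$ has $H(E)=L\,\mathbb E|E|+O(m)$.*

*(b) If a list $\Lambda$ is a function of $(\mathcal W,\mathcal V)$ and $\mathbb E|\Lambda|\le Km$ with $K\ge1$, then*
$$H(\Lambda\cap A\mid\mathcal W)\le I(A;\mathcal V\mid\mathcal W)+m\log(e^2K).$$

*Proof.* If $F\subseteq\Lambda$ and $x=\mathbb E|F|$, subadditivity and concavity give $H(F\mid\Lambda)\le x\log(e\,\mathbb E|\Lambda|/x)$. Taking $\Lambda$ to be all pairs gives $H(F)\le Lx+m$. Apply this to $E$ and $A\setminus E$, and use $H(A)\le H(E)+H(A\setminus E)$. This proves (a).

For (b), let $F=\Lambda\cap A$. Then $H(F\mid\mathcal W,\mathcal V)\le m\log(eK)$. Also $I(F;\mathcal V\mid\mathcal W)\le I(A;\mathcal V\mid\mathcal W)+H(F\mid A)$, and $H(F\mid A)\le m$. ∎

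Give each pair an independent uniform label in $[0,1]$, and let $A_t$ consist of the edges with label at most $t$. Put
$$X_t=(A_t-tP)/\sqrt{td},\qquad X=X_1,\qquad\delta=1/\log n.$$
For a polynomial $q=\sum c_rU_r$, write $q_t=\sum c_rt^{r/2}U_r$ and $\partial q(x,y)=\frac{q(x)-q(y)}{x-y}$. The Chebyshev recurrence gives, for any two matrices,
$$U_r(B)-U_r(B')=\sum_{a+b=r-1}U_a(B)(B-B')U_b(B').\tag{3}$$
In particular, $\partial U_r=\sum_{a+b=r-1}U_a(x)U_b(y)$. Unmarked integrals are against $\mu$ or $\mu\otimes\mu$.

**Lemma 4 (Entries).** *There is $c=c(\alpha)>0$ with the following property. Fix polynomials $p,q,p'$. Outside a negligible event, all degrees are $d(1+O(n^{-c}))$, all codegrees are at most $dn^{-c}$, and for every $t\in[\delta,1]$ we have $\|X_t\|\le2+o(1)$. Moreover, $F=p(X_t)q(X)p'(X_t)$ satisfies $F_{ii}=\int pp'q_t+O(n^{-c})$ and, for $i\neq j$,*
$$\sqrt d\,F_{ij}=\begin{cases}O(n^{-c}),&ij\notin A,\\ t^{-1/2}\iint p(x)p'(y)\,\partial q_t(x,y)+O(n^{-c}),&ij\in A\setminus A_t,\\ O(t^{-1/2}),&ij\in A_t.\end{cases}$$
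*Finally, $\mathbb E\big\|\mathbb E[U_r(X_t)\mid A]-t^{r/2}U_r(X)\big\|_F^2=O(n^{1-c})$ for each fixed $r$.*

The proof is in Appendix A.1. When $p=p'=1$ the labels play no role, so $\sqrt d\,q(X)_{ij}=\int xq+o(1)$ on every edge.

The lemma shows that the spectral distribution of $X$ tends to $\mu$. Also $\|A/\sqrt d-X\|_F^2\le wd=o(n)$. Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm. Hence, for each polynomial $q$,
$$\mathbb E\|\Sigma-q(X)\|_F^2=n\int(g-q)^2+o(n).\tag{4}$$

The next lemma, proved in Appendix A.2, estimates certain entries from the small sample $A_\delta$. Write $\hat U_b=\delta^{-b/2}U_b(X_\delta)$, and let $\mathcal N(u)$ be the neighborhood of $u$ in $A$.

**Lemma 5 (Thinning).** *Fix $b\ge0$ and $\eta>0$. Let $Z$ be a random matrix with $\|Z\|\le n^{o(1)}$. Let $S$ be a random set of ordered pairs of distinct nodes, whose rows satisfy $|S_i|\le2d$ and $|S_i\cap\mathcal N(u)|\le dn^{-\eta}$ for all $u\ne i$. Suppose $(A,Z,S)$ is independent of the labels. Define*
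$$\xi_{il}=(ZU_b(X))_{il}-\frac{A_{il}}{\sqrt d}\,(ZU_{b-1}(X))_{ii}.$$
*Then*
$$\mathbb E\sum_{(i,l)\in S,\ il\notin A_\delta}\big((Z\hat U_b)_{il}-\xi_{il}\big)^2=o(n).$$

We will also use the immediate bound $\sum_{i,l}\xi_{il}^2=O(\|Z\|_F^2)$.

### 4.2 A Fresh Column Is Nearly Gaussian

A *Stein kernel* of a centered random vector $z$ is a matrix function $\tau$ such that $\mathbb E[z\varphi(z)]=\mathbb E[\tau(z)\nabla\varphi(z)]$ for smooth test functions $\varphi$. Suppose $z$ has a smooth density. Let $\mathcal S^2=\mathbb E\|\tau-I\|_F^2$, and let $\mathcal I$ be its Fisher information relative to $N(0,I)$. Theorem 2.2 of [10] is the first inequality in
$$\mathrm{KL}\big(\mathrm{Law}(z)\,\|\,N(0,I)\big)\le\tfrac12\mathcal S^2\log(1+\mathcal I/\mathcal S^2)\le\tfrac12\mathcal S\sqrt{\mathcal I}.\tag{5}$$

**Lemma 6.** *For any observation $\mathcal W$ and fresh columns $z,z_1,\dots,z_\nu$,*
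$$h(z\mid\mathcal W)\ge\tfrac12\mathbb E\log\det\big(2\pi e\,\mathbb E[\Sigma\mid\mathcal W,z_1,\dots,z_\nu]\big)-O(n/\sqrt\nu).$$

*Proof.* The matrices $\Sigma_j=\mathbb E[\Sigma\mid\mathcal W,z_{\le j}]$ form a martingale with $\|\Sigma_j\|_F^2=O(n)$. So some $j<\nu$ has $\mathbb E\|\Sigma_{j+1}-\Sigma_j\|_F^2=O(n/\nu)$.

Condition on $(\mathcal W,z_{\le j})$. Then $z_{j+1}$ is a centered Gaussian mixture with covariance $\Sigma_j$. Gaussian integration by parts, given $A$, shows that $\Sigma_{j+1}$ is a Stein kernel for it. The gradient of its log-density at $x$ is $-\mathbb E[\Sigma^{-1}\mid z_{j+1}=x]\,x$, which has norm $O(\|x\|)$.

Thus $\Sigma_j^{-1/2}z_{j+1}$ has $\mathcal I=O(n)$, and its $\mathcal S^2$ has mean $O(n/\nu)$. By (5),
$$h(z_{j+1}\mid\mathcal W,z_{\le j})\ge\tfrac12\mathbb E\log\det(2\pi e\Sigma_j)-O(n/\sqrt\nu).$$
The left side is at most $h(z\mid\mathcal W)$. By concavity, $\mathbb E\log\det\Sigma_j\ge\mathbb E\log\det\Sigma_\nu$. ∎

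### 4.3 Only Recovered Edges Affect the Covariance

Suppose $\mathcal W$ determines a set $E\subseteq A$, and $(A,\mathcal W)$ is independent of the labels. Call $\mathcal W$ *closed on $E$* if every list $\Lambda$ computed from $(\mathcal W,A_\delta)$ with $\mathbb E|\Lambda|\le m\log^{O(1)}n$ satisfies $\mathbb E|(\Lambda\cap A)\setminus E|=o(m)$.

**Lemma 7.** *If $\mathcal W$ is closed on $E$, then $\mathbb E\big\|\mathbb E[\Sigma\mid\mathcal W]-\mathbb E[\Sigma\mid E]\big\|_F^2=o(n)$.*

*Proof.* Fix $b$, and let $Z$ be any function of $\mathcal W$ with $\|Z\|\le1$. For fixed $\varepsilon>0$, the pairs with $|(Z\hat U_b)_{il}|\ge\varepsilon/\sqrt d$ form a list of size $O(\delta^{-b}m)$. In expectation, it contains $o(m)$ edges of $A\setminus E$.

Apply Lemma 5 to the set of all ordered edges. It follows that $|\xi_{il}|\le2\varepsilon/\sqrt d$ on all but an expected $o(m)$ edges of $A\setminus E$. On the exceptions, use Cauchy–Schwarz and $\sum\xi_{il}^2=O(n)$. Letting $\varepsilon\to0$ gives
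$$\mathbb E\sum_{(i,l):\,il\in A\setminus E}\xi_{il}/\sqrt d=o(n).\tag{6}$$

Put $B=E/\sqrt d$ and $D_E=\operatorname{diag}(\deg_E)/d$, and abbreviate $U_b=U_b(X)$. Up to Frobenius error $o(\sqrt n)$, the matrix $(A-E)/\sqrt d$ equals $X-B$, and $\operatorname{diag}(\deg_{A\setminus E})/d$ equals $I-D_E$. So the sum in (6) is, up to $o(n)$,
$$\operatorname{tr}Z\big[U_b(X)\,(X-B)-U_{b-1}(X)\,(I-D_E)\big]=\operatorname{tr}Z\big[U_{b+1}-U_bB+U_{b-1}D_E\big].$$
Optimizing over $Z$ yields a bound in nuclear norm:
$$\mathbb E\big\|\mathbb E[U_{b+1}-U_bB+U_{b-1}D_E\mid\mathcal W]\big\|_*=o(n).$$
By Jensen's inequality, the same holds with $E$ in place of $\mathcal W$.

Let $\Delta_b=\mathbb E[U_b\mid\mathcal W]-\mathbb E[U_b\mid E]$. Since $B$ and $D_E$ are functions of $E$,
$$\mathbb E\|\Delta_{b+1}\|_*\le\mathbb E\big[\|\Delta_b\|_F\|B\|_F+\|\Delta_{b-1}\|_F\|D_E\|_F\big]+o(n).$$
Here $\|B\|_F$ and $\|D_E\|_F$ are $O(\sqrt n)$, and $\|\Delta_b\|_F^2\le\|\Delta_b\|\,\|\Delta_b\|_*=O(\|\Delta_b\|_*)$. Starting from $\Delta_{-1}=\Delta_0=0$, induction gives $\mathbb E\|\Delta_b\|_F^2=o(n)$ for every $b$. Now apply (4). ∎

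### 4.4 The Information Due to a Set of Edges

**Lemma 8.** *Let $E\subseteq A$ be any random set, and write $\mathbb E|E|=\rho m$. Then*
$$\mathbb E\log\det\mathbb E[\Sigma\mid E]\ge n(\log\bar g-\rho\Phi)-o(n).$$

*Proof.* On matrices bounded below by a positive constant, $\log\det$ is $O(\sqrt n)$-Lipschitz in Frobenius norm. We can approximate $g$ in $L^2(\mu)$ by polynomials with fixed positive upper and lower bounds on $[-2,2]$. By (4), we may therefore assume that $g$ is such a polynomial and that $\Sigma=g(X)$. Set $\Sigma=I$ on the negligible event where the bound on $\|X\|$ fails.

Let $z$ be fresh. Gaussians maximize entropy, so
$$I(A;z\mid E)\le\tfrac12\mathbb E\log\det\mathbb E[\Sigma\mid E]-\tfrac n2\int\log g+o(n).$$
It suffices to prove that $I(A;z\mid E)\ge(1-\rho)n\Phi/2-o(n)$.

Order the edges $e_1,e_2,\dots$ by labels independent of $(A,E,z)$, and put $\mathcal G_s=(E,e_1,\dots,e_{s-1})$. By the chain rule,
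$$I(A;z\mid E)=\sum_sI(e_s;z\mid\mathcal G_s).$$
Fix $\eta>0$ and consider $t=s/m\in[\eta,1-\eta]$. Let $e'$ have the law of $e_s$ given $\mathcal G_s$, and be conditionally independent of $(A,z)$. Each of $e_s$ and $e'$ lies outside $E$ with probability $1-\rho+o(1)$.

*The copy $e'$ is rarely in $A\setminus E$.* Let $A_{<s}=\{e_1,\dots,e_{s-1}\}$ and $F=E\cup A_{<s}$. For fixed $\theta>0$, let $\Lambda=\{e:\Pr(e\in A\mid\mathcal G_s)\ge\theta\}$. This list depends only on $(E,A_{<s})$, and $\mathbb E|\Lambda|\le m/\theta$. By Lemma 3,
$$H\big(F\cup(\Lambda\cap A)\big)\le H(E,A_{<s})+O(m)\le L\,\mathbb E|F|+O(m).$$
Lemma 3(a) then gives $\mathbb E|(\Lambda\cap A)\setminus F|=O(m/L)$. Given $(A,\mathcal G_s)$, the edge $e_s$ is uniform among the $\Omega(m)$ remaining edges. Hence
$$\Pr(e'\in A\setminus E)\le\theta+\Pr(e_s\in\Lambda\setminus F)=\theta+o(1).$$
As $\theta$ is arbitrary, this probability is $o(1)$.

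*A test function.* Put $X^{(s)}=(A_{<s}-tP)/\sqrt{td}$. Outside a negligible event, $A_{<s}=A_{t'}$ for some $t'$ with $|t'-t|\le(\log n)/\sqrt m$. Then $\|X^{(s)}-X_{t'}\|=O((\log n)/\sqrt n)=o(d^{-1/2})$. So Lemma 4 applies to $X^{(s)}$, with $o(1)$ in place of $O(n^{-c})$.

For a symmetric polynomial $\psi(x,y)=\sum\psi_{ab}U_a(x)U_b(y)$, define
$$\varphi(ij,z)=\frac{\mathbf 1\{ij\notin E\}}{\sqrt{td}}\sum_{a,b}\psi_{ab}\,\big(U_a(X^{(s)})z\big)_i\,\big(U_b(X^{(s)})z\big)_j,$$
and set $\varphi=0$ if $\|X^{(s)}\|>3$. The Donsker–Varadhan inequality gives
$$I(e_s;z\mid\mathcal G_s)\ge\mathbb E\varphi(e_s,z)-\mathbb E\big[e^{\varphi(e',z)}-1\big].$$

Given $(A,\mathcal G_s)$, the variable $\sqrt d\,\varphi(ij,z)$ is a quadratic form in boundedly many Gaussians of bounded variance. So $\mathbb E[e^\varphi-1]=\mathbb E\varphi+\frac12\mathbb E\varphi^2+O(d^{-3/2})$. For $ij\notin F$, Lemma 4 and Wick's formula give the conditional moments
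$$td\,\mathbb E\varphi=A_{ij}\iint\psi\,\partial g_t+o(1),\qquad td\,\mathbb E\varphi^2=\iint\psi^2g_t(x)g_t(y)+o(1).$$
Since $e_s$ is an edge and $\Pr(e'\in A\setminus E)=o(1)$, we obtain
$$I(e_s;z\mid\mathcal G_s)\ge\frac{1-\rho}{td}\iint\Big(\psi\,\partial g_t-\tfrac12\psi^2g_t(x)g_t(y)\Big)-o(1/d).$$

*Summing over $s$.* The map $g\mapsto g_t$ is an average against the positive free Mehler kernel [2]. So $g_t\ge\min g>0$ on $[-2,2]$. We may therefore let $\psi$ approximate $\partial g_t/(g_t(x)g_t(y))$, uniformly in $t$. Summing over $s$ and letting $\eta\to0$,
$$I(A;z\mid E)\ge(1-\rho)\frac n4\int_0^1\frac{J(t)}t\,dt-o(n),\qquad J(t)=\iint\frac{(\partial g_t)^2}{g_t(x)g_t(y)}.$$

By (3), $\iint\partial U_r\,\partial U_{r'}=r\mathbf 1\{r=r'\}$. Hence $2t\int f\,\frac d{dt}g_t=\iint\partial f\,\partial g_t$ for polynomial $f$, and by approximation for smooth $f$. Taking $f=1/g_t$ gives $\frac d{dt}\int\log g_t=-J(t)/(2t)$. Since $g_0=\bar g$ and $g_1=g$, we conclude that $\int_0^1J(t)\,dt/t=2\Phi$. ∎

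### 4.5 Below the Threshold

We now prove parts 1 and 2 of Theorem 1. Let $\gamma<1$, let $\Lambda$ be a list as in part 2, and put $E_0=\Lambda\cap A$. By Lemma 3(b), $H(E_0\mid Y)=o(mL)$.

**Closing the set.** Among all random sets $E$ with $E_0\subseteq E\subseteq A$, choose one that maximizes
$$\sqrt L\,\mathbb E|E|-H(E\mid Y)$$
to within $1$. Write $\mathbb E|E|=\rho m$. Comparison with $E_0$ shows that $H(E\mid Y)=o(mL)$.

Let $\nu=\lceil\log n\rceil$. We claim that $(Y,E,z_{\le\nu})$ is closed on $E$. The variable $(A_\delta,z_{\le\nu})$ is independent of $(Y,E)$ given $A$. Its conditional information about $A$ is therefore at most $H(A_\delta)+O(\nu n)=O(m)$.

Take a list $\Lambda'$ as in the definition of closedness, and let $E'=E\cup(\Lambda'\cap A)$. Lemma 3(b) gives $H(E'\mid Y)\le H(E\mid Y)+O(m\log\log n)$. By the choice of $E$,
$$\mathbb E|E'\setminus E|=O(m\log\log n/\sqrt L)=o(m),$$
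which proves the claim.

Put $h_0=\frac n2\log(2\pi e\bar g)$. Lemmas 6, 7 and 8, together with the Lipschitz bound on $\log\det$, give
$$h(z\mid Y,E)\ge h_0-\rho n\Phi/2-o(n).\tag{7}$$

**Passing to the columns of $Y$.** Let $y_j$ be the $j$th column, and put $\mathcal F_j=(E,y_1,\dots,y_{j-1})$. Let $\iota_j$ be the expected relative entropy of $\mathrm{Law}(y_j\mid A,\mathcal F_j)$ with respect to $N(0,\Sigma)$. The chain rule, (1), and $I(Y;E\mid A)\le m$ give $\sum_j\iota_j=o(nk)$.

Talagrand's inequality [23] states that $W_2^2(\pi,N(0,\Sigma))\le2\|\Sigma\|\,\mathrm{KL}(\pi\|N(0,\Sigma))$ for every law $\pi$. So $y_j$ can be coupled to a vector $z$, distributed as $N(0,\Sigma)$ given $(A,\mathcal F_j)$, with $\mathbb E\|y_j-z\|^2=O(\iota_j)$.

Let $p_j$ be the density of $z$ given $\mathcal F_j$. As in Lemma 6, $\|\nabla\log p_j(x)\|=O(\|x\|)$. By convexity, the expected relative entropy of $\mathrm{Law}(y_j\mid\mathcal F_j)$ with respect to $p_j$ is at most $\iota_j$. Therefore
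$$h(y_j\mid\mathcal F_j)\ge-\mathbb E\log p_j(y_j)-\iota_j\ge h(z\mid\mathcal F_j)-O(\iota_j+\sqrt{n\iota_j}).$$
Conditioning a fresh column on all of $Y$ can only lower its entropy. Summing over $j$ and using (7) gives
$$h(Y\mid E)\ge kh_0-\rho nk\Phi/2-o(nk).\tag{8}$$

The same couplings give $\mathbb E\|Y\|_F^2=nk(\bar g+o(1))$ and $\mathbb E\operatorname{tr}Y^\top\Sigma^{-1}Y=nk(1+o(1))$. Together with (1), these imply
$$h(Y)\le kh_0+o(nk),\qquad h(Y\mid A)=kh_0-nk\Phi/2+o(nk).\tag{9}$$

**Comparing entropies.** Recall that $nk\Phi/2=(\gamma+o(1))mL$. By Lemma 3(a), (8) and (9),
$$\rho mL-o(mL)\le H(E)-H(E\mid Y)=h(Y)-h(Y\mid E)\le\rho\gamma mL+o(mL).$$
Since $\gamma<1$, we have $\rho\to0$. This proves part 2, because $E_0\subseteq E$. For a randomized list such as $\tilde A$, include the random seed in $\mathcal V$.

Now $h(Y)\ge h(Y\mid E)\ge kh_0-o(nk)$, so (9) gives $I(A;Y)=(\gamma+o(1))mL$. If instead $\gamma\ge1$, apply this conclusion to the first $\lfloor(1-\varepsilon)k^*\rfloor$ columns, which also satisfy (1), and let $\varepsilon\to0$. This proves part 1. ∎

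### 4.6 Above the Threshold

Part 1 narrows the graph down to $e^{o(mL)}$ candidates, but these might still be far apart. The next lemma excludes this, even when $g$ is not injective.

**Lemma 9 (Rigidity).** *Let $A$ and $A'$ each follow the model, with any joint distribution. If $\mathbb E\|g(A/\sqrt d)-g(A'/\sqrt d)\|_F^2=o(n)$, then $\mathbb E|A\,\triangle\,A'|=o(m)$.*

*Proof.* Use primes for objects built from $A'$, with independent labels. Fix $0<\eta<\min(\alpha,1-\alpha)/4$, and let
$$\Pi=\{(i,v):|\mathcal N'(i)\cap\mathcal N(v)|>dn^{-\eta}\}.$$
We have $\|(A-P)\mathbf 1_{\mathcal N'(i)}\|^2=O(d^2)$, while the entries of $P\mathbf 1_{\mathcal N'(i)}$ are $O(d^2/n)$. So each row of $\Pi$ has $O(n^{2\eta})$ elements. By symmetry, so does each column.

Call $(i,l)$ *shadowed* if $l\in\mathcal N(v)$ for some $(i,v)\in\Pi$. Let $S$ be the set of unshadowed ordered pairs with $il\in A'\setminus A$. By construction, $S$ satisfies the hypotheses of Lemma 5 for $A$.

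*Few edges have an unshadowed orientation.* Choose $r\ge1$ with $\beta=\int gU_r\ne0$. Let $q=\sum c_bU_b$ be a truncation of the expansion of $g$, with $c_r=\beta$ and $\int(g-q)^2\le\varepsilon$.

Apply Lemma 5 to the ordered edges of $A'$, with $b=r-1$ and $Z=q(X)$. If $Z$ were $q(X')$, Lemma 4 would give, on every edge of $A'$,
$$\sqrt d\,\xi_{il}=\int xqU_{r-1}-\int qU_{r-2}+o(1)=\beta+o(1).$$
The map $Z\mapsto\xi$ is linear and bounded in Frobenius norm, and $\mathbb E\|q(X)-q(X')\|_F^2=O(\varepsilon n)$. After transposing, we find that all but an expected $O(\varepsilon m)$ ordered edges of $A'$ satisfy
$$|(\hat U'_{r-1}\,q(X))_{il}|\ge|\beta|/(2\sqrt d).$$

Next apply Lemma 5 to $A$ and $S$, with $Z=\hat U'_{r-1}$ and each $b\le\deg q$. Since $A_{il}=0$ on $S$, we may replace $q(X)$ by $\hat q=\sum c_b\hat U_b$ there, at expected total squared error $o(n)$. So all but an expected $O(\varepsilon m)$ pairs of $S$ lie in
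$$\Lambda=\big\{il:|(\hat U'_{r-1}\,\hat q)_{il}|\ge|\beta|/(4\sqrt d)\big\}.$$
This list has size $m\log^{O(1)}n$. It depends only on $(A_\delta,A'_\delta)$, whose entropy is $O(m)$. By Lemma 3, $\mathbb E|\Lambda\cap A'|=o(m)$. Letting $\varepsilon\to0$ gives $\mathbb E|S|=o(m)$.

*Few non-edges of $A$ are shadowed in both directions.* By König's theorem, $\Pi$ is covered by $O(n^{2\eta})$ permutations. Fix any two permutations $\pi,\pi'$. Count the pairs $i\ne l$ for which $\{\pi(i),l\}$ and $\{i,\pi'(l)\}$ are two distinct edges of $A$. If the two edges coincide, both equal $il$, so every case with $il\notin A$ is included.

This count has mean at most $w^2d^2$. Each potential edge occurs in at most four of its terms, so the terms split into seven classes, each consisting of independent terms. By Chernoff's bound, the count is $O(d^2+n\log n)$ except with probability $n^{-3n}$. A union bound covers all $\pi,\pi'$. The number of doubly shadowed non-edges is thus $O(n^{4\eta}(d^2+n\log n))=o(m)$.

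The two steps give $\mathbb E|A'\setminus A|=o(m)$. Finally, $\mathbb E|A\setminus A'|=\mathbb E|A'\setminus A|$. ∎

*Proof of Theorem 1, part 3.* Write $Y=(Y_1,Y_2)$, where $Y_1$ has $\lceil k^*\rceil$ columns. By part 1, $H(A\mid Y_1)=o(mL)$. Markov's inequality for $-\log\Pr(A\mid Y_1)$ then gives a set of $e^{o(mL)}$ graphs, computed from $Y_1$, that contains $A$ with probability $1-o(1)$. From this set, select the graph that maximizes the Gaussian likelihood of $Y_2$. Call its covariance $\hat\Sigma$.

Suppose first that the columns of $Y_2$ are fresh. All candidate covariances have spectrum in a fixed compact subset of $(0,\infty)$. By the Bhattacharyya bound, a candidate $\Sigma'$ beats $\Sigma$ with probability at most $\exp(-\Omega(k\|\Sigma-\Sigma'\|_F^2))$. For fixed $\varepsilon>0$, the probability that some candidate with $\|\Sigma-\Sigma'\|_F^2\ge\varepsilon n$ beats $\Sigma$ is therefore $e^{-\Omega(nk)}$.

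By (1) and the chain rule, the true law of $(A,Y_1,Y_2)$ has relative entropy $o(nk)$ with respect to this idealized law. So the same event has true probability $o(1)$. It follows that $\mathbb E\|\hat\Sigma-\Sigma\|_F^2=o(n)$.

Since $(\tilde A,Y)$ has the law of $(A,Y)$, the matrix $\hat\Sigma$ is equally close to $g(\tilde A/\sqrt d)$. Apply Lemma 9 to $A$ and $\tilde A$. ∎

## 5 Conclusion

For the randomized embeddings and random graphs studied here, the loss of edge information has an exact description. Below $k^*$, the embedding is explained equally well by a graph that has the same edge probabilities as the input, and hence the same planted communities, but almost none of its edges. Above $k^*$, a posterior sample agrees with the input on almost every edge.

Two questions remain open. The first is whether the exact top $k$ eigenvectors, with noise added, also reach the Shannon limit. Theorem 2 approaches this case but does not include it. The second is for which profiles recovery at $k^*$ is possible in polynomial time.

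## References

1. F. Benaych-Georges, C. Bordenave, A. Knowles. Spectral radii of sparse random matrices. *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.
2. P. Biane. Free hypercontractivity. *Comm. Math. Phys.*, 1997.
3. S. Boucheron, O. Bousquet, G. Lugosi, P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.*, 2005.
4. S. Chanpuriya, C. Musco, K. Sotiropoulos, C. Tsourakakis. DeepWalking backwards: from embeddings back to graphs. arXiv:2102.08532.
5. Y. De Castro, T. Espinasse, P. Rochet. Reconstructing undirected graphs from eigenspaces. *JMLR*, 2017.
6. N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
7. Z. Hou, J. Liu. Recovery thresholds for hidden weighted sparse graphs. arXiv:2606.14335.
8. R. Killip, B. Simon. Sum rules for Jacobi matrices and their applications to spectral theory. *Ann. Math.*, 2003.
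9. J. H. Kim, V. Vu. Concentration of multivariate polynomials and its applications. *Combinatorica*, 2000.
10. M. Ledoux, I. Nourdin, G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *GAFA*, 2015. arXiv:1403.5855.
11. S. Misra, M. Vuffray, A. Lokhov. Information theoretic optimal learning of Gaussian graphical models. *COLT*, 2020.
12. A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
13. E. Mossel, J. Niles-Weed, Y. Sohn, N. Sun, I. Zadik. Sharp thresholds in inference of planted subgraphs. arXiv:2302.14830.
14. T. Nguyen-Cong, T.-S. Hy, T. Dinh. Spectral embeddings leak graph topology. arXiv:2604.21094.
15. B. Perozzi, R. Al-Rfou, S. Skiena. DeepWalk: online learning of social representations. *KDD*, 2014.
16. Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*, 2016.
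17. J. Qiu, Y. Dong, H. Ma, J. Li, K. Wang, J. Tang. Network embedding as matrix factorization. *WSDM*, 2018.
18. D. Ramasamy, U. Madhow. Compressive spectral embedding: sidestepping the SVD. *NeurIPS*, 2015.
19. G. Reeves, H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory*, 2019.
20. G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.
21. S. Segarra, A. Marques, G. Mateos, A. Ribeiro. Network topology inference from spectral templates. *IEEE Trans. Signal Inf. Process. Netw.*, 2017.
22. S. Sodin. Random matrices, nonbacktracking walks, and orthogonal polynomials. *J. Math. Phys.*, 2007.
23. M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
24. W. Wang, M. Wainwright, K. Ramchandran. Information-theoretic bounds on model selection for Gaussian Markov random fields. *ISIT*, 2010.
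25. R. Wu, G. Fang, M. Zhang, Q. Pan, T. Liu, W. Wang. On provable privacy vulnerabilities of graph representations. *NeurIPS*, 2024.
26. Y. Wu, J. Xu, S. Yu. Settling the sharp reconstruction thresholds of random graph matching. arXiv:2102.00082.

## A Appendix

### A.1 Entries of Matrix Polynomials

We prove Lemma 4. It suffices to treat a fixed $t$ and take a union bound over a fine polynomial grid. Chernoff's bound handles degrees and codegrees. By [1], $\mathbb E\|X_t\|\le2+o(1)$, since the expected degrees are $td\gg\log n$ and the edge probabilities are $O(td/n)$. Concentration for convex Lipschitz functions then gives the norm bound outside a negligible event.

**Off-diagonal entries.** Fix $i\ne j$. Let $F^\circ$ be a word in $X$ and $X_t$, with the entries at the pair $ij$ set to zero. The moment $\mathbb E(F^\circ_{ij})^{2s}$ is a sum over $2s$-tuples of walks from $i$ to $j$ in which every pair used is used at least twice.

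Consider an isomorphism type of tuples with $v$ vertices, $e$ distinct pairs and total length $\lambda$. Put $y=e-v+2\ge1$. This type contributes at most
$$n^{o(1)}n^{v-2}(d/n)^ed^{-\lambda/2}=n^{o(1)}n^{-y}d^{e-\lambda/2}.$$
The union of the walks has cycle rank $y-1$. So at most $y$ of its edges join $i$ to the component of $j$ obtained by deleting $i$, and every walk uses one of these edges. The same holds with $i$ and $j$ exchanged. The two edge sets are disjoint because $ij$ is absent. Hence $\lambda/2-e\ge2\max(s-y,0)$.

The moment is thus at most $n^{o(1)}\min(n,d^2)^{-s}$. Since $s$ is arbitrary, $F^\circ_{ij}=O(n^{-c}/\sqrt d)$ outside a negligible event. Restoring the pair $ij$ is a perturbation of norm $O(1/\sqrt{td})$, or of norm $O(\sqrt d/n)$ if $ij\notin A$. This proves the first and third off-diagonal cases, for every word.

**Diagonal entries.** In Wigner's count of closed walks, only doubly traversed trees survive, up to an error $O(n^{-c})$. The row sums of $P$ are equal, so the count is the same at every root. Each expected diagonal entry is therefore the corresponding moment of a semicircular pair with correlation $\sqrt t$. For a semicircular pair with correlation $\theta$, the mixed moment of $U_r$ and $U_{r'}$ is $\theta^r\mathbf 1\{r=r'\}$. This gives $\mathbb EF_{ii}=\int pp'q_t+O(n^{-c})$.

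For concentration, the moment Efron–Stein inequality [3] bounds each $L^s$ norm of $F_{ii}-\mathbb EF_{ii}$ by a constant times that of $\big(\sum_{uv}(F_{ii}-F_{ii}^{(uv)})^2\big)^{1/2}$. The superscript means that the pair $uv$ is resampled.

Each difference vanishes unless $uv$ is an edge before or after resampling. Otherwise it is a bounded sum of terms of size at most $n^{o(1)}d^{-1/2}|B_{iu}B'_{vi}|$, where $B$ is a prefix of a word and $B'$ is a resampled suffix. We have $\sum_uB_{iu}^2=O(1)$ and $(B'_{vi})^2\le n^{o(1)}(\mathbf 1\{v=i\}+1/d)$. Each $u$ has $O(d)$ relevant partners $v$. The sum of squares is therefore at most $n^{o(1)}/d$, which proves the diagonal estimate.

**Edges outside $A_t$.** If $ij\in A\setminus A_t$, restoring the pair adds $(1+O(d/n))/\sqrt d$ to $X_{ij}$ and only $O(\sqrt d/n)$ to $(X_t)_{ij}$. Write $q=\sum c_rU_r$ and expand by (3). The preceding estimates give
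$$\sqrt d\,F_{ij}=\sum_rc_r\sum_{a+b=r-1}t^{(a+b)/2}\Big(\int pU_a\Big)\Big(\int p'U_b\Big)+O(n^{-c}),$$
which is the stated formula.

**The conditional mean.** Let $X_t'$ come from the same graph with independent labels. Its correlation with $X_t$ is $t$, up to $O(d/n)$. The quantity to be bounded equals
$$\mathbb E\operatorname{tr}\big(U_r(X_t)-t^{r/2}U_r(X)\big)\big(U_r(X_t')-t^{r/2}U_r(X)\big).$$
By Wigner's count, this is $n(t^r-2t^r+t^r)+O(n^{1-c})$. ∎

### A.2 Estimation from a Thinned Graph

We prove Lemma 5. Condition on $(A,Z,S)$. For $(i,l)\in S$, we bound the variance and bias of $(Z\hat U_b)_{il}$ given $il\notin A_\delta$. This event has probability at least $1-\delta$.

**Variance.** Resample the label of an edge $uv\ne il$, and call the resulting matrix $X'_\delta$. By (3), the change is a bounded sum of terms of size at most
$$n^{o(1)}d^{-1/2}\,\big|(ZU_a(X_\delta))_{iu}\big|\,\big|U_{b-1-a}(X'_\delta)_{vl}\big|,$$
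over $a<b$ and both orientations of $uv$. By Lemma 4, the square of the last factor is at most $n^{o(1)}\omega_{vl}$, where
$$\omega_{vl}=\mathbf 1\{v=l\}+A_{vl}/d+n^{-c}/d.$$

Fix $i$ and $u$, and sum $\omega_{vl}$ over $l\in S_i$ and $v\in\mathcal N(u)$ with $uv\ne il$.

- The first term contributes at most $dn^{-\eta}$ if $u\ne i$, and zero if $u=i$.
- The second contributes $O(d^2/n+\sqrt d)$, because $\|A-P\|=O(\sqrt d)$.
- The third contributes $O(dn^{-c})$.

The total is $O(dn^{-c'})$ for some $c'>0$. By the Efron–Stein inequality, the variances sum to at most
$$n^{o(1)-c'}\sum_{a<b}\mathbb E\|ZU_a(X_\delta)\|_F^2=o(n).$$

**Bias.** If $il\notin A$, the conditional mean is $(Z\,\mathbb E[\hat U_b\mid A])_{il}$. If $il\in A$, we must subtract $\delta$ times the expected effect of adding $il$ to $A_\delta$.

Expand this effect by (3). By Lemma 4, $U_a(X_\delta)_{ll}=\mathbf 1\{a=0\}+O(n^{-c})$ and $|U_a(X_\delta)_{il}|\le n^{o(1)}/\sqrt d$. Changing one edge moves $X_\delta$ by $1/\sqrt{\delta d}$ in norm. So, for some $c'>0$, the quantity subtracted is
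$$d^{-1/2}\big[(Z\,\mathbb E[\hat U_{b-1}\mid A])_{ii}+O(n^{-c'})\big].$$
The last assertion of Lemma 4 lets us replace each $\mathbb E[\hat U_a\mid A]$ by $U_a(X)$. Since $|S_i|\le2d$, the expected sum of squared biases is $o(n)$. ∎

### A.3 Profiles of NetMF

We prove Theorem 2. The main step is
$$\mathbb E\|\hat M-U_R(X)\|_F^2=o(n).\tag{10}$$
Write $M_T=\log\max(1,K)$. Degree concentration gives, uniformly,
$$K_{ij}=(1+o(1))\frac nT\sum_{r=1}^T\frac{(A^r)_{ij}}{d^r}.$$
The row sums of $K$ are $O(n)$, and the entries of $M_T$ are $O(\log n)$.

**Pairs at distance greater than $R$.** If $R=T$, then $K_{ij}=0$. Otherwise $d^{R+1}/n$ is a positive power of $n$. For $R<r\le T$, the number of simple paths of length $r$ from $i$ to $j$ has mean at most $(P^r)_{ij}\le wd^r/n$. Its expected partial derivatives of positive order are $O(\max(1,d^{r-1}/n))$.

We use the Kim–Vu inequality [9]. Consider a bounded-degree polynomial in independent indicators with nonnegative coefficients, mean at most $a$, and expected derivatives of positive order at most $a'\le a$. Outside a negligible event, it deviates from its mean by at most $n^{o(1)}\sqrt{aa'}$. Hence the path count is at most $(P^r)_{ij}+o(d^r/n)$.

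A nonsimple walk is a shorter walk with a closed walk of some length $s\ge2$ inserted, and there are $O(d^{s-1})$ choices for the insertion. By induction on $r$, nonsimple walks between our two nodes number $O(d^{r-1}/n)$. Condition (2) now gives $K_{ij}<1$, so $(M_T)_{ij}=0$.

**Pairs at distance at most $R$.** Only $O(nd^{R-1})$ pairs have distance less than $R$. At distance $R$, we have $K_{ij}\ge n/(2Td^R)$. At most $O(d^R/\log n)$ entries in each row of $K$ exceed $n\log n/d^R$. All other pairs at distance $R$ have $(M_T)_{ij}=(1+o(1))\log(n/d^R)$. Thus $\hat M$ is within $o(\sqrt n)$, in Frobenius norm, of the matrix with entries $d^{-R/2}\mathbf 1\{\operatorname{dist}(i,j)=R\}$.

Let $C_{ij}$ count the simple paths of length $R$ from $i$ to $j$, and put $\zeta=d^R/n=o(1)$. Any second path of length at most $R$ adds at least one new segment between vertices of the first. Each such segment multiplies the expected count by $O(\zeta)$. Therefore
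$$\mathbb E\big(C_{ij}-\mathbf 1\{\operatorname{dist}(i,j)=R\}\big)^2=O(\zeta^2),\qquad\mathbb EC_{ij}^2=\mathbb EC_{ij}+O(\zeta^2).$$
Replacing $A$ by $A-P$ along each path is the orthogonal projection onto the top-degree part of $C_{ij}$. This part has second moment $(1-o(1))\mathbb EC_{ij}$, so the replacement has mean squared error $o(\zeta)$.

Let $B_r$ be the matrix that sums products of entries of $X$ over simple paths of length $r$. We have shown that $\mathbb E\|\hat M-B_R\|_F^2=o(n)$. The matrices $B_r$ approximately obey the Chebyshev recurrence; see [22] for this standard device. Indeed, the last step in $B_rX$ has three possibilities.

- It reaches a new vertex. These terms give $B_{r+1}$.
- It backtracks. These terms give $B_{r-1}$ with mean squared Frobenius error $o(n)$, since $\sum_lX_{jl}^2=1+O(n^{-c})$.
- It closes a cycle. These terms are multilinear and have total second moment $O(1)$.

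Induction gives $\mathbb E\|B_r-U_r(X)\|_F^2=o(n)$, which proves (10).

**Part 1.** By (10), the spectral distribution of $\hat M$ converges, along with its second moment, to the law of $U_R(x)$ under $\mu$. This law has a density. Approximate $f$ by Lipschitz functions in $L^2$ of this law. If $f_0$ is $f\circ U_R$ on $[-2,2]$, extended by its endpoint values, we obtain
$$\mathbb E\|f(\hat M)-f_0(A/\sqrt d)\|_F^2=o(n).$$
Given $(A,\Gamma)$, the embeddings built from these two matrices are Gaussian with the same covariance. By data processing, the left side of (1) is at most
$$\frac{k}{2\sigma^2}\,\mathbb E\|f(\hat M)-f_0(A/\sqrt d)\|_F^2=o(nk).$$

**Part 2.** For $T=1$, we have $M_1=LA-\Delta A-A\Delta$, where $\Delta$ is diagonal and $\|\Delta\|=o(1)$. Since $\|P\|_F^2\le wd^2$, at most $wd$ singular values of $P$ exceed $\sqrt d$. So all but $O(d)=o(k)$ eigenvalues of $\hat M$ lie in $[-5,5]$.

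Put $f(x)=x^\ell\mathbf 1\{|x|\le5\}/(\int x^{2\ell})^{1/2}$ and $Y_0=f(\hat M)\Gamma$. The function $f$ is bounded and $k=o(n)$. Hence, with probability $1-o(1)$, all singular values of $Y_0$ are $(1+o(1))\sqrt n$.

The column spaces of $Y_0$ and $M_1^\ell\Gamma$ share a subspace of dimension $k-o(k)$. So the latter space has an orthonormal basis $Q_0$ with $\mathbb E\|\sqrt n\,Q_0-Y_0\|_F^2=o(nk)$. On the event of vanishing probability that its rank is below $k$, we complete the basis arbitrarily.

Write $Q=Q_0O$, where $O$ is an independent Haar orthogonal matrix. Given $A$, the matrices $Y_0O$ and $Y_0$ have the same law. The Gaussian comparison of part 1, now conditional on $(A,\Gamma,O)$, proves (1). ∎
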